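# DYNAMIC PROGRAMMING AND EXACT DUALITY FOR PARABOLIC PDES SWITCHED BY FINITELY MANY CONTROLLABLE SENSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of parabolic equations whose mode is selected implicitly by finitely many bounded linear sensors. The cost is a quadratic control term plus a continuous nonnegative running cost. The switching set may be any closed set of locally finite surface measure, and neither transversality nor a finite number of switches is assumed. If the control can impose any sensor velocity in every mode, we prove a comparison principle for the discontinuous Hamilton–Jacobi–Bellman equation in the energy space. The value function is its only continuous solution that is bounded below. It is also the supremum of lower bounds built from the sensors, finitely many Fourier modes and the Dirichlet energy, which gives a necessary and sufficient condition for global optimality. Without the controllability hypothesis, this supremum is the least supersolution and equals the limit of the values obtained by penalizing the state equation.

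## 1. Introduction

In many diffusion processes a measurement of the state decides which actuator is available. Thermostats and population models with a dormant phase are typical cases, cf. [13], [19]. Hante and Kuchler [13] formulate the associated optimal control problem for a linear parabolic PDE with one sensor. Assuming transversal crossings and finitely many switches, they derive first order conditions for a regularized and penalized surrogate. The original problem is nonconvex and discontinuous, so these conditions neither determine its optimal value nor certify that a control is optimal. Related first order methods use relaxation [14] or treat explicit switching times [8], [18].

For ODEs, global optimality is described by Hamilton–Jacobi–Bellman (HJB) equations with discontinuous Hamiltonians. Barles, Briani and Chasseigne [2] showed that the usual viscosity solutions need not be unique. Imbert and Monneau [15], [16] restored uniqueness at a hyperplane through flux-limited junction conditions, see also [3]. Bressan and Hong [5] and Barles and Chasseigne [4] allow junctions of higher codimension on regular stratifications, with dynamics prescribed on the strata. Camilli and Siconolfi [6] treat measurable Hamiltonians that are coercive in all momentum variables.

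For PDEs there is a large theory of HJB equations with unbounded operators, cf. [7], [9], [10], [12], [17]. We are not aware of a comparison principle in this theory for Hamiltonians that jump across an interface. There is a specific obstacle. For the averaged temperature used in [13], the velocity normal to the interface contains the heat flux through the boundary of the domain. This flux is unbounded on both $L^2$ and $H^1_0$, and it enters the junction condition nonlinearly.

We establish such a principle for any finite number of bounded linear sensors and any closed switching set of locally finite surface measure. Intersections and cusps are allowed. We work with bounded Lipschitz nonlinearities, a quadratic control cost, a continuous nonnegative running cost and no terminal cost. The main result, Theorem 2, assumes that the control can impose any sensor velocity in every mode, as it can in the example and the experiment of [13]. It compares continuous subsolutions with lower semicontinuous supersolutions that are bounded below, identifies the value function as the unique solution, and gives a dual problem without gap. Theorem 1 needs no controllability and characterizes the limit of penalized values as the least supersolution.

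Several tools come from earlier work. Energy terms in test functions appear in [7], [12], [17], and Lipschitz test functions in [6]. Regularization along an interface is used in [2], [4]. Duality with smooth subsolutions for ODEs is due to Vinter [20]. The new step is Proposition 1. It regularizes finitely many Fourier modes in the energy norm, rather than in the weak norms of [9], while keeping the sensor values fixed. The resulting dissipation absorbs the unbounded flux.

Section 2 states the problem. Section 3 introduces the HJB equation and contains the estimates. Section 4 proves the main theorems. Section 5 makes the junction condition explicit for the problem in [13] and shows that piecewise smooth lower bounds fail where two thresholds meet. Section 6 concludes.

## 2. Problem formulation

Let $H$ and $U$ be separable real Hilbert spaces with norms $|\cdot|$. Let $A$ be self-adjoint and positive definite on $H$, with compact inverse, eigenvalues $\lambda_i\uparrow\infty$ and orthonormal eigenvectors $\omega_i$. We set
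$$E=\operatorname{dom}A^{1/2},\qquad \|x\|=|A^{1/2}x|,\qquad X_N=\operatorname{span}\{\omega_1,\dots,\omega_N\}.$$
The orthogonal projection onto $X_N$ is $P_N$, and $Q_N=I-P_N$. The following data are fixed throughout.

- The sensor map $S\in\mathcal L(H,\mathbb R^m)$ is onto.
- The switching set $\Gamma\subset\mathbb R^m$ is closed and has locally finite $(m-1)$-dimensional Hausdorff measure.
- The rule $R:\mathbb R^m\setminus\Gamma\to\{1,\dots,D\}$ is locally constant. We put $O_d=R^{-1}(d)$.
- For each mode $d$, we have $B_d\in\mathcal L(U,H)$, a bounded Lipschitz map $f_d:H\to H$, and a continuous function $\ell_d:[0,T]\times H\to[0,\infty)$.
- The set $U_{ad}\subset U$ is closed and convex with $0\in U_{ad}$, and $\gamma>0$.

For $(t,x)\in[0,T]\times E$ we consider
$$\min\ J=\int_t^T L\,dr,\qquad L=\ell_{d(r)}(r,y(r))+\frac\gamma2|u(r)|^2,\tag{1a}$$
subject to
$$y'+Ay=f_{d(r)}(y)+B_{d(r)}u,\qquad y(t)=x,\qquad u(r)\in U_{ad},\tag{1b}$$
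$$Sy(r)\in O_{d(r)}\quad\text{for a.e. }r.\tag{1c}$$
Here $u\in L^2(t,T;U)$, the mode $d(\cdot)$ is measurable, and
$$y\in Y:=H^1(t,T;H)\cap L^2(t,T;\operatorname{dom}A)\subset C([t,T];E).$$
We call such a triple a *process* and denote the infimum of $J$ by $V(t,x)$. Processes can be restricted and concatenated, so $V$ satisfies the dynamic programming principle.

A *generalized process* satisfies (1c) with $\overline{O_{d(r)}}$ in place of $O_{d(r)}$. It may remain on $\Gamma$ in any adjacent mode. Both classes allow infinitely many switches.

The next hypothesis is used only where stated.

**Assumption 1.** For every $d$ there is a linear map $G_d:\mathbb R^m\to U$ with $SB_dG_d=I$ and $U_{ad}+G_d\mathbb R^m\subset U_{ad}$.

For $U_{ad}=U$ it says that each $SB_d$ is onto.

**Example 1.** On a bounded domain $\Omega$, the problem treated in [13] has $H=U=U_{ad}=L^2(\Omega)$, $E=H_0^1(\Omega)$ and
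$$Sx=\langle\sigma,x\rangle,\qquad B_du=\alpha_du,\qquad f_d=0,\qquad \ell_d(t,x)=\tfrac12|x-y_{dis}(t)|^2,$$
with finitely many thresholds forming $\Gamma$. Its feasible set lies between the processes and the generalized processes. Assumption 1 means $\alpha_d\sigma\ne0$ for all $d$. This holds for the choice $\sigma=1$, $\alpha_d=\chi_{\Omega_d}$ made there.

To treat arbitrary actuators, we add a term $j^{-1/2}\tilde u$ with $\tilde u\in L^2(t,T;H)$ to the state equation and $\frac\gamma2|\tilde u|^2$ to $L$. This penalizes the residual of the equation and keeps the switching rule exact. The penalized problem is again of the form (1) and satisfies Assumption 1. Its value $V_j$ increases with $j\in\mathbb N$, and we set
$$\underline V:=\sup_jV_j\le V.$$

We use two elementary facts. First, $\nu_N:=\|SQ_N\|+\lambda_{N+1}^{-1}$ tends to zero. Splitting $SA=SQ_NA+SAP_N$ therefore gives, for every $\mu>0$,
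$$|SAx|\le\mu|Ax|+C_\mu|x|,\qquad x\in\operatorname{dom}A.\tag{2}$$
Second, we have the following property of segments.

**(G)** For every $s_0\in\mathbb R^m$ and almost every $s_1$, the set $[s_0,s_1]\cap\Gamma$ can accumulate only at $s_0$. It is countable, and it is finite if $s_0\notin\Gamma$ or $m=1$.

For $m=1$ the set $\Gamma$ is locally finite. For $m\ge2$, apply Eilenberg's inequality [11, 2.10.25] to the radial projection on annuli around $s_0$. It implies that a Lipschitz map from a set of finite $(m-1)$-dimensional measure to the unit sphere has finite fibers almost everywhere.

## 3. Reformulation by dynamic programming

### 3.1. The HJB equation

For $x\in\operatorname{dom}A$ and $p\in H$ define
$$h_d(p)=\max_{u\in U_{ad}}\Big\{-\langle B_du,p\rangle-\frac\gamma2|u|^2\Big\},\qquad \mathcal H_d(t,x,p)=\langle Ax-f_d(x),p\rangle+h_d(p)-\ell_d(t,x).$$
The maximizer $u_d(p)$ is the projection of $-B_d^*p/\gamma$ onto $U_{ad}$. The equation is
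$$-v_t+\mathcal H_{R(Sx)}(t,x,\nabla v)=0,\qquad v(T,\cdot)=0.\tag{3}$$
All gradients in $x$, and in $z\in X_N$, refer to the inner product of $H$.

Put $b^2=1+\max_d\|B_d\|^2$ and $\delta_0=\min\{1,\gamma/b^2\}$. We have
$$h_d(p)=\frac1{2\gamma}|B_d^*p|^2-\frac\gamma2\operatorname{dist}^2(-B_d^*p/\gamma,U_{ad}).$$
Thus both $h_d$ and $\frac{b^2}{2\gamma}|\cdot|^2-h_d$ are nonnegative and convex. For $0<\delta\le\delta_0$ and $p$ in a bounded set,
$$\mathcal H_d(t,x,p-\delta Ax)+\frac1{2\gamma}|p-\delta Ax|^2\le-\frac\delta2|Ax|^2+C(1+|Ax|).\tag{4}$$

For $y\in Y$ we have $\frac d{dr}\frac12\|y\|^2=\langle Ay,y'\rangle$. Accordingly, $\frac12\|x\|^2$ has gradient $Ax$ on $\operatorname{dom}A$. Along a solution of (1b), wherever the chain rule applies to $\phi$, strong convexity in $u$ gives
$$\frac d{dr}\phi(r,y)+L\ \ge\ \phi_t-\mathcal H_d(r,y,\nabla\phi)+\frac\gamma2|u-u_d(\nabla\phi)|^2.\tag{5}$$

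Continuity and semicontinuity of functions on $[0,T]\times E$ will always refer to weakly convergent sequences in $E$. Closed balls of $E$ are compact in $H$, and on them this is convergence in $H$.

**Definition 1.** A continuous function $w:[0,T]\times E\to\mathbb R$ with $w(T,\cdot)\le0$ is a *subsolution* if the following holds. Let
$$\phi(t,x)=\varphi\big(t,Sx,P_Nx,\tfrac12\|x\|^2\big),$$
where $\varphi$ is $C^1$ near the point considered and has positive derivative in its last argument. If $w-\phi$ has a local maximum, for the norm of $E$, at $(t,x)$ with $t<T$ and $Sx\notin\Gamma$, then $x\in\operatorname{dom}A$ and
$$\mathcal H_{R(Sx)}(t,x,\nabla\phi)\le\phi_t.$$

**Definition 2.** A lower semicontinuous function $v:[0,T]\times E\to\mathbb R\cup\{\infty\}$, bounded below and with $v(T,\cdot)\ge0$, is a *supersolution* if the following holds. Let
$$\phi(t,x)=\varphi(t,P_Nx)+\psi(Sx)-\frac\delta2\|x\|^2,\qquad0<\delta\le\delta_0.$$
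Here $\varphi$ is $C^1$, $\psi$ is locally Lipschitz and is $C^1$ off $\Gamma$, and both are bounded above. If $v-\phi$ has a finite global minimum at $(t,x)$ with $t<T$, then $x\in\operatorname{dom}A$ and
$$\limsup_{s\to Sx,\ s\notin\Gamma}\mathcal H_{R(s)}\big(t,x,\varphi_z+S^*\nabla\psi(s)-\delta Ax\big)\ge\varphi_t.\tag{6}$$
A *solution* of (3) is a function that is both a subsolution and a supersolution.

Off $\Gamma$, condition (6) is the usual viscosity inequality. On $\Gamma$ it is the junction condition.

**Definition 3.** A *certificate* is a function
$$\Phi(t,x)=W(t,Sx,P_Nx)-\frac\delta2\|x\|^2,\qquad 0<\delta\le\delta_0,$$
where $W:[0,T]\times\mathbb R^m\times X_N\to\mathbb R$ has these properties.

i) $W$ is bounded and Lipschitz, and it is $C^1$ where $s\notin\Gamma$. The derivatives $W_t$ and $W_z$ exist everywhere and are Lipschitz.

ii) $W(T,\cdot,\cdot)\le0$.

iii) For all $t$, all $s\notin\Gamma$ and all $x\in\operatorname{dom}A$, with derivatives taken at $(t,s,P_Nx)$,
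$$\mathcal H_{R(s)}(t,x,S^*W_s+W_z-\delta Ax)\le W_t.\tag{7}$$

We do not require $s=Sx$ in (7). For fixed $N$ and $\delta$, these are convex constraints on a function of finitely many variables.

### 3.2. The value functions

**Lemma 1.** i) Let $e\in Y$ satisfy $|e'+Ae|\le C_1(|SAe|+|e|)+k$ with $k\in L^2(t,T)$. Then $\|e\|_Y\le C(\|e(t)\|+\|k\|_{L^2})$, and for every $\mu>0$,
$$\sup|e|+\|SAe\|_{L^2}\le C\|k\|_{L^2}+\mu\|e(t)\|+C_\mu|e(t)|.\tag{8}$$

ii) Let Assumption 1 hold. Let $d(\cdot)$ be measurable, let $u_0\in L^2$ take values in $U_{ad}$, and let $s\in H^1(t,T;\mathbb R^m)$ with $s(t)=Sx$. Then (1b) with
$$u=u_0+G_d\big(s'+SAy-Sf_d(y)-SB_du_0\big)\tag{9}$$
has a unique solution. It satisfies $Sy=s$ and $\|y\|_Y\le C(1+\|x\|+\|u_0\|_{L^2}+\|s'\|_{L^2})$.

*Proof.* Every $e\in Y$ satisfies
$$\frac d{dr}\|e\|^2+|Ae|^2\le|e'+Ae|^2.\tag{10}$$
By (2), the hypothesis in i) gives $|e'+Ae|\le\frac12|Ae|+C|e|+k$. Gronwall's lemma yields the first estimate. Now let $e_0$ solve $e_0'+Ae_0=0$ with $e_0(t)=e(t)$. By (2) and (10), it satisfies (8) with $k=0$. Applying the first estimate to $e-e_0$, with $k+C_1(|SAe_0|+|e_0|)$ in place of $k$, proves (8).

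In ii), the right-hand side $F(r,y)$ of the state equation satisfies
$$|F(r,y)-F(r,\tilde y)|\le\tfrac12|A(y-\tilde y)|+C|y-\tilde y|.$$
Let $y_k$ solve $y'+Ay=k$ with the given initial value. By (10), the map $k\mapsto F(\cdot,y_k)$ has Lipschitz constant $\frac12+C\sqrt\tau$ in $L^2$ on intervals of length $\tau$. This gives existence and uniqueness. The bound follows from i), and applying $S$ to (1b) gives $(Sy)'=s'$. ∎

We say that (9) *tracks* $s$. If $s\notin\Gamma$ almost everywhere and $d=R(s)$, the result is a process.

**Lemma 2.** Under Assumption 1, $V$ is finite, continuous and a subsolution.

*Proof.* By (G), from any point we can track a ray of unit speed with $u_0=0$ and obtain a process. Hence $V$ is bounded on bounded sets.

More generally, track a curve $s$ with $u_0=0$ and $\|s'\|_{L^2}\le1$ for a time $\tau$, starting in a fixed bounded subset of $E$. By (2) and (9),
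$$\|u\|_{L^2}\le C\big(\|s'\|_{L^2}+\mu+C_\mu\sqrt\tau\big).\tag{11}$$
The cost of this arc tends to zero with $\tau+\|s'\|_{L^2}$. In particular, $V$ is continuous at $t=T$.

Let $t<T$, and let $(t_i,x_i)$ and $(\tilde t_i,\tilde x_i)$ both converge weakly to $(t,x)$. By symmetry, it suffices to prove
$$\limsup_i\big(V(\tilde t_i,\tilde x_i)-V(t_i,x_i)\big)\le0.$$
Choose $1/i$-optimal processes $(u_i,y_i,d_i)$ from $(t_i,x_i)$. The controls are bounded in $L^2$ and the states in $Y$. Put $s_i=Sy_i$ and
$$\rho_i=|t_i-\tilde t_i|+|Sx_i-S\tilde x_i|+1/i.$$
Hardy's inequality bounds $\int_0^{T-t_i}|s_i(t_i+\tau)-s_i(t_i)|^2\tau^{-2}\,d\tau$ uniformly. Since $\int_{2\rho_i}^{\sqrt{\rho_i}}d\tau/\tau\to\infty$, there are $\tau_i\in[2\rho_i,\sqrt{\rho_i}]$ with
$$|s_i(t_i+\tau_i)-s_i(t_i)|^2/\tau_i\to0.$$

On $[\tilde t_i,t_i+\tau_i]$, join $S\tilde x_i$ to $s_i(t_i+\tau_i)$ by two segments through a generic point near their midpoint. By (G) this path spends zero time on $\Gamma$, and its derivative tends to zero in $L^2$. Track it from $\tilde x_i$. By (11), the cost tends to zero. The state reached differs from $y_i(t_i+\tau_i)$ by a vector that is bounded in $E$ and tends to zero in $H$.

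From there, track $s_i$ with $u_0=u_i$. The mode is now exactly $d_i$. If $e$ is the difference of the states, both $|e'+Ae|$ and the difference of the controls are at most $C(|SAe|+|e|)$. By (8), the control difference tends to zero in $L^2$, and $e\to0$ uniformly in $H$. Each $\ell_d$ is uniformly continuous for the norm of $H$ on bounded subsets of $[0,T]\times E$. The difference of the costs therefore tends to zero, which proves continuity.

Finally, let $V-\phi$ have a maximum at $(t,x)$ as in Definition 1, and put $d=R(Sx)$. A constant control $u\in U_{ad}$ keeps the mode equal to $d$ for a short time. Dynamic programming gives $\int_t^{t+\tau}(L+\frac d{dr}\phi)\,dr\ge0$ for small $\tau$. Thus there are $r_i\downarrow t$ with $y_i:=y(r_i)\in\operatorname{dom}A$ and
$$0\le\ell_d(r_i,y_i)+\frac\gamma2|u|^2+\phi_t(r_i,y_i)+\big\langle-Ay_i+f_d(y_i)+B_du,\ p_i+\delta_iAy_i\big\rangle.$$
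Here $p_i+\delta_iAy_i=\nabla\phi(r_i,y_i)$, the $p_i$ converge in $H$, and the $\delta_i$ have a positive limit. So $Ay_i$ is bounded, $x\in\operatorname{dom}A$ and $Ay_i\rightharpoonup Ax$. Weak lower semicontinuity of the norm gives the same inequality at $(t,x)$. Minimizing over $u$ finishes the proof. ∎

**Lemma 3.** The function $\underline V$ is a supersolution.

*Proof.* Each $V_j$ is continuous by Lemma 2, so $\underline V\ge0$ is lower semicontinuous. Let $\underline V-\phi$ have a minimum at $(\hat t,\hat x)$ as in Definition 2, and set
$$\tilde\phi=\phi-|t-\hat t|^2-|x-\hat x|^2.$$
The function $V_j-\tilde\phi$ is lower semicontinuous and coercive on $E$. It has a minimizer $(t_j,x_j)$, with minimum at most $(\underline V-\phi)(\hat t,\hat x)$. Hence $\|x_j\|$ and $V_j(t_j,x_j)$ are bounded. By monotonicity in $j$, each weak cluster point satisfies $\underline V-\tilde\phi\le(\underline V-\phi)(\hat t,\hat x)$. Therefore $(t_j,x_j)\rightharpoonup(\hat t,\hat x)$.

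For large $j$, take a $j^{-2}$-optimal process for $V_j(t_j,x_j)$. Dynamic programming and minimality give
$$\int_{t_j}^{t_j+1/j}\Big(L+\frac d{dr}\tilde\phi\Big)dr\le j^{-2},$$
where $L$ includes the penalty. The penalized Hamiltonian is $\mathcal H_d+|p|^2/(2\gamma j)$. By (5), there is a time $r_j$ in this interval whose state $y_j$ satisfies $y_j\in\operatorname{dom}A$, $Sy_j\notin\Gamma$ and
$$\mathcal H_{R(Sy_j)}(r_j,y_j,\nabla\tilde\phi)+\frac{|\nabla\tilde\phi|^2}{2\gamma j}\ge\tilde\phi_t-\frac2j.\tag{12}$$
The trajectories are bounded in $Y$, so $y_j\to\hat x$ in $H$. Along a subsequence, $R(Sy_j)=d$ is constant and $\nabla\psi(Sy_j)\to\xi$. Then $\nabla\tilde\phi(r_j,y_j)=p_j-\delta Ay_j$ with $p_j\to p:=\varphi_z+S^*\xi$.

By (4) and (12), $Ay_j$ is bounded. Hence $\hat x\in\operatorname{dom}A$ and $Ay_j\rightharpoonup A\hat x$. Up to $o(1)$, the left side of (12) is the value at $a=Ay_j$ of
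$$a\mapsto\langle a-f_d(\hat x),p-\delta a\rangle+h_d(p-\delta a)-\ell_d(\hat t,\hat x).$$
This function is continuous, and it is concave because $\delta\le\delta_0$. It is therefore weakly upper semicontinuous. Passing to the limit gives $\mathcal H_d(\hat t,\hat x,p-\delta A\hat x)\ge\varphi_t$, which implies (6). ∎

### 3.3. Certificates

**Lemma 4.** Every certificate lies below every supersolution.

*Proof.* Otherwise, for small $\eta>0$, the function $v-\Phi+\eta(T-t)$ attains a negative minimum at some $(\hat t,\hat x)$. Necessarily $\hat t<T$. Write $\zeta=(t,z)$, $\hat\zeta=(\hat t,P_N\hat x)$ and $\hat s=S\hat x$. Since $W_\zeta$ is Lipschitz,
$$W(\zeta,s)\ge\big[W(\hat\zeta,s)-C|s-\hat s|^2\big]+\big[W_\zeta(\hat\zeta,\hat s)(\zeta-\hat\zeta)-C|\zeta-\hat\zeta|^2\big],$$
with equality at $(\hat\zeta,\hat s)$. In Definition 2, take the first bracket as $\psi$, and the second bracket minus $\eta(T-t)$ as $\varphi$. Then $\hat x\in\operatorname{dom}A$, and the left side of (6) is at least $W_t(\hat\zeta,\hat s)+\eta$. By (7) and the continuity of $W_\zeta$, it is at most $W_t(\hat\zeta,\hat s)$. This is a contradiction. ∎

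**Proposition 1.** Let Assumption 1 hold and let $w$ be a subsolution. For every bounded set $\mathcal B\subset E$ and every $\eta_0>0$, there is a certificate with $\Phi\ge w-\eta_0$ on $[0,T]\times\mathcal B$.

*Proof.* We extend $\ell_d$ constantly in time outside $[0,T]$. Constants $C$ and $C_0$ depend only on $A,S,B_d,G_d,f_d,\gamma$.

*Step 1: Truncation.* Choose $M\ge1$ with $w\le M-1$ on $[0,T]\times\mathcal B$. Let $\chi\in C^1(\mathbb R)$ be the identity on $(-\infty,M-1]$, with $\chi<M$ and $0<\chi'\le1$. If $\phi$ touches $\chi(w)$ from above, then $\chi^{-1}(\phi)$ touches $w$ from above. Let $c=\chi'(w)$ at the contact point. Convexity and $\mathcal H_d(t,x,0)\le0$ give
$$\mathcal H_d(t,x,\nabla\phi)\le c\,\mathcal H_d(t,x,\nabla\phi/c)\le\phi_t.$$
So $\chi(w)$ is a subsolution, and we may assume $w\le M$.

*Step 2: Regularization at fixed sensor values.* Fix $\eta\in(0,\frac12]$ and put $\theta=1-\eta$. We will choose $\delta\le\delta_0$ small, then $\varepsilon$ small, then $N$ large. Let $\varepsilon_r=\varepsilon\exp(-K(T-r))$, where $K$ is fixed in Step 3 and depends only on the data. On $\mathbb R\times\mathbb R^m\times X_N$ define
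$$F(t,s,z)=\max_{\substack{r\in[0,T],\ x\in E\\ Sx=s}}\Big\{w(r,x)-\frac\delta2\|x\|^2-\frac{(r-t)^2}{2\varepsilon}-\frac{\|P_Nx-z\|^2}{2\varepsilon_r}\Big\}.$$
Weak compactness shows that the maximum is attained and that $F$ is upper semicontinuous. The map $S|_E$ has a linear right inverse. Using it to shift a maximizer shows that $F$ is lower semicontinuous as well.

Where $F>0$, every maximizer satisfies
$$r<T,\qquad\delta\|x\|^2\le2M,\qquad(r-t)^2+\|P_Nx-z\|^2\le2M\varepsilon.\tag{13}$$
Thus $F^+=\max\{F,0\}$ is continuous and has compact support. For small $\varepsilon$, continuity of $w$ and $w(T,\cdot)\le0$ give $F^+(T,\cdot,\cdot)\le\eta$. Moreover,
$$F^+(t,Sy,P_Ny)\ge w(t,y)-\frac\delta2\|y\|^2\quad\text{on }[0,T]\times E.\tag{14}$$

*Step 3: The main estimate.* Suppose that a $C^1$ function $\vartheta$ touches $F^+$ locally from above at $(t,s,z)$, where $s\notin\Gamma$. Let $(a,\xi,p)$ be its gradient there, and put $d=R(s)$ and $q=p+S^*\xi$. We claim that the parameters can be chosen, independently of the point and of $\vartheta$, so that
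$$\mathcal H_d(t,y,\theta q-\delta Ay)\le\theta a+\eta\qquad\text{for all }y\in\operatorname{dom}A\text{ with }P_Ny=z.\tag{15}$$

If $F^+=0$ at the point, the gradient vanishes. The left side is then at most $-\frac\delta2|Ay|^2+C\delta|Ay|\le C\delta$, which proves (15) for small $\delta$.

Otherwise let $(r,x)$ be a maximizer and put $e=P_Nx-z$. Varying $t$ and $z$ gives
$$a=(r-t)/\varepsilon,\qquad p=Ae/\varepsilon_r.$$
As a function of unconstrained $(r,x)$, the expression maximized in $F$, minus $\vartheta(t,Sx,z)$, has a local maximum at this maximizer. Definition 1 yields $x\in\operatorname{dom}A$ and
$$\mathcal H_d(r,x,q+\delta Ax)\le a-\frac{K\|e\|^2}{2\varepsilon_r}.\tag{16}$$

By Assumption 1, we may use controls in $G_d\mathbb R^m$ in the definition of $h_d$. Since $G_d^*B_d^*S^*=I$, this gives
$$|\xi'|^2\le C\big(h_d(p'+S^*\xi')+|p'|^2\big),\qquad \xi'\in\mathbb R^m,\ p'\in H.\tag{17}$$
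From (16) we have
$$h_d(q+\delta Ax)\le|a|+\ell_d(r,x)+C(1+|Ax|)(|p|+|\xi|+|Ax|).$$
Let $\bar\ell$ bound all $\ell_d$ on the ball in (13), and put $Z=|Ax|^2+|Ay|^2$. Then (17) and Young's inequality imply
$$|\xi|^2\le C\big(1+|a|+\bar\ell+|p|^2+Z\big).\tag{18}$$

Next we compare the Hamiltonians at $x$ and $y$. Convexity and the quadratic bound for $h_d$ give
$$h_d(\theta q-\delta Ay)\le\theta h_d(q+\delta Ax)+\frac{b^2\delta^2}{\gamma\eta}Z.$$
Take $\delta\le\gamma\eta/(8b^2)$. Using $\theta\ge\frac12$ and the boundedness of $f_d$, we obtain
$$\mathcal H_d(t,y,\theta q-\delta Ay)-\theta\mathcal H_d(r,x,q+\delta Ax)\le\theta\Theta-\frac\delta4Z+C\delta+\ell_d(r,x)-\ell_d(t,y),\tag{19}$$
where $\Theta=\langle A(y-x)+f_d(x)-f_d(y),\,q\rangle$.

Since $x-y=e+Q_N(x-y)$ and $p\in X_N$, we have $\langle A(y-x),p\rangle=-\varepsilon_r|p|^2$. Therefore
$$\Theta\le-\varepsilon_r|p|^2+C(|p|+|\xi|)\big(|SAe|+\|e\|+\nu_N\sqrt Z\big).$$
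By (2), the flux term satisfies $|SAe|\le\mu\varepsilon_r|p|+C_\mu\|e\|$. Young's inequality now gives
$$\Theta\le-\varepsilon_r|p|^2+C\mu\varepsilon_r(|p|^2+|\xi|^2)+C_\mu\frac{\|e\|^2+\nu_N^2Z}{\varepsilon_r}.$$
Insert (18), and fix $\mu$ so small that the total coefficient of $|p|^2$ is nonpositive. This choice depends only on the data. We arrive at
$$\Theta\le C_0\frac{\|e\|^2}{\varepsilon_r}+C_0\varepsilon(1+|a|+\bar\ell)+C_0\Big(\varepsilon+\frac{\nu_N^2}{\varepsilon_r}\Big)Z.$$

Set $K=2C_0$, so that (16) cancels the first term. Choose $\varepsilon$ and then $N$ so that the last term is at most $\delta Z/8$. By (13), $\varepsilon|a|\le\sqrt{2M\varepsilon}$. Thus (16) and (19) yield
$$\mathcal H_d(t,y,\theta q-\delta Ay)-\theta a\le C\delta+C_0\big(\varepsilon+\varepsilon\bar\ell+\sqrt{2M\varepsilon}\big)+\Big[\ell_d(r,x)-\ell_d(t,y)-\frac\delta8Z\Big].$$
The bracket is nonpositive if $Z\ge8\bar\ell/\delta$. Otherwise $x$ and $y$ lie in a compact subset of $H$ that is independent of $\varepsilon$ and $N$, and
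$$|r-t|+|x-y|\le C\sqrt{M\varepsilon}+4\nu_N\sqrt{\bar\ell/\delta}.$$
By uniform continuity, the bracket is at most $\eta/3$ for small $\varepsilon$ and large $N$. The other two terms are each at most $\eta/3$ for small $\delta$ and $\varepsilon$. This proves (15).

*Step 4: Lipschitz continuity across $\Gamma$.* The parameters are now fixed. By (13), the quantities $a$ and $p$ in Step 3 are uniformly bounded. Taking $y=z$ in (15) and using (17) bounds $\xi$ as well.

A continuous function whose upper test gradients are bounded by $\Lambda$ on an open set is locally $\Lambda$-Lipschitz there, cf. [1, Chapter II]. This applies to $F^+$ on $\{s\notin\Gamma\}$. By continuity, the Lipschitz estimate extends along each segment that meets $\{s\in\Gamma\}$ finitely often. By (G), the pairs of endpoints of such segments are dense. Hence $F^+$ is globally Lipschitz, and (15) holds for its gradient almost everywhere.

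*Step 5: Smoothing off $\Gamma$.* Choose a smooth function $\kappa:\mathbb R^m\to[0,1]$ with zero set $\Gamma$ and $|\nabla\kappa|\le1$. Let $\beta$ be a smooth probability density supported in the unit ball. For $0<\rho<\frac12$ put
$$\tilde F(t,s,z)=\int F^+\big(t-\rho t',\,s-\rho\kappa(s)s',\,z-\rho z'\big)\,\beta(t',s',z')\,dt'\,ds'\,dz'.$$
This function is Lipschitz, uniformly in $\rho$, and smooth off $\Gamma$. Derivatives in $t$ and $z$ can be moved onto $\beta$, so they exist everywhere and are Lipschitz. For $s\notin\Gamma$, all sampled points have mode $R(s)$. The gradient of $\tilde F$ is the average of the sampled gradients, up to $O(\rho)$.

We check (15) for $\tilde F$, with $2\eta$ in place of $\eta$. By (4), it holds when $|Ay|$ exceeds a constant independent of $\rho$. For the remaining $y$, apply (15) at each sampled point with $y-\rho z'$ in place of $y$. The function $\mathcal H_d(t,y,\theta q-\delta Ay)-\theta a$ is convex in $(a,q)$. It is uniformly continuous on bounded sets when $y$ carries the graph norm of $A$. Jensen's inequality gives the assertion for small $\rho$. We also arrange $|\tilde F-F^+|\le\eta$.

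Consequently $W=\theta\tilde F-2\eta(1+T-t)$ defines a certificate. By (14),
$$\Phi(t,y)\ge w(t,y)-\delta\|y\|^2-(M+3+2T)\eta.$$
Since $\eta$ and $\delta$ can be taken arbitrarily small, the proof is complete. ∎

## 4. Uniqueness and global optimality

**Theorem 1.** For the data of Section 2, with no condition on the actuators, $\underline V$ is the least supersolution of (3), and
$$\underline V(t,x)=\sup\{\Phi(t,x):\Phi\text{ is a certificate}\}.$$

*Proof.* Apply Lemma 2 and Proposition 1 to the $j$-th penalized problem. Its Hamiltonians dominate the $\mathcal H_d$, so its certificates are certificates for (1). Hence $V_j\le\sup\Phi$ for all $j$. By Lemma 4, we get $\underline V\le\sup\Phi\le v$ for every supersolution $v$. By Lemma 3, we may take $v=\underline V$. ∎

**Theorem 2.** For the data of Section 2, let Assumption 1 hold.

i) Every subsolution $w$ and every supersolution $v$, in the sense of Definitions 1 and 2, satisfy $w\le v$ on $[0,T]\times E$.

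ii) The value function $V$ equals $\underline V$ and is the unique solution of (3).

iii) There are certificates $\Phi_k\le V$ that converge to $V$ uniformly on bounded subsets of $[0,T]\times E$.

*Proof.* Proposition 1 and Lemma 4 give i). By Lemmas 2 and 3 and part i), we have $V\le\underline V\le V$. So $V$ is a solution, and it is unique by i). For iii), apply Proposition 1 to $V$ on the ball of radius $k$ with $\eta_0=1/k$, and use Lemma 4. ∎

No upper growth condition is needed for uniqueness.

We now include motion on $\Gamma$. Recall that $O_d$ has the *segment property* if each point of $\overline{O_d}$ has a neighborhood $\mathcal N$ and a vector $c$ such that $(\overline{O_d}\cap\mathcal N)+\tau c\subset O_d$ for $0<\tau<1$. Intervals, open convex sets and Lipschitz domains have this property.

**Corollary 1.** Let Assumption 1 hold and let each $O_d$ have the segment property.

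i) $V(t,x)$ is the infimum of $J$ over all generalized processes.

ii) If $Sx\notin\Gamma$ or $m=1$, it is also the infimum over processes for which $Sy$ is piecewise affine and meets $\Gamma$ finitely often, never at an interior breakpoint.

iii) A generalized process is globally optimal if and only if $\Phi_k(t,x)\to J$ for some sequence of certificates. In that case
$$u-u_d\big(\nabla\Phi_k(\cdot,y)\big)\to0\quad\text{in }L^2\big(\{r:Sy(r)\notin\Gamma\};U\big).$$

*Proof.* Take a generalized process and a certificate. For $c\in\mathbb R^m$ put
$$g_c(r)=W(r,Sy(r)+c,P_Ny(r))-\frac\delta2\|y(r)\|^2.$$
As $c\to0$, the differences $g_c-g_0$ stay bounded in $H^1$ and tend to zero uniformly. Hence $g_c'-g_0'\rightharpoonup0$ in $L^2$.

Fix a mode $d$, and take $\mathcal N$ and $c$ from the segment property. By (5) and (7), we have $g_{\tau c}'+L\ge0$ almost everywhere on $\{r:d(r)=d,\ Sy(r)\in\mathcal N\}$. This inequality survives the weak limit $\tau\downarrow0$. A countable covering gives $g_0'+L\ge0$ almost everywhere. Therefore
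$$J-\Phi(t,x)=-\Phi(T,y(T))+\int_t^T(g_0'+L)\,dr\ \ge\ \frac\gamma2\int_{\{Sy\notin\Gamma\}}|u-u_d(\nabla\Phi)|^2\,dr.$$
Together with Theorem 2 iii), this proves i) and iii).

For ii), take a process and put $s=Sy$. By (G), choosing the nodes successively, we can approximate $s$ in $H^1$ by polygons $s_i$ of the stated kind with $s_i(t)=Sx$. Since $s\notin\Gamma$ almost everywhere, $d_i=R(s_i)$ tends to $d$ almost everywhere. Track $s_i$ with $u_0=u$. For the state difference $e$, both $|e'+Ae|$ and the control difference are bounded by $C(|SAe|+|e|)+k_i$, where
$$k_i=C|s_i'-s'|+C(1+|u|)\mathbf 1_{\{d_i\ne d\}}\to0\quad\text{in }L^2.$$
By (8), the costs converge. ∎

In particular, $V$ is the value function of the problem in Example 1 whenever $\alpha_d\sigma\ne0$ for all $d$. It is also the limit of the corresponding ODE value functions.

**Corollary 2.** Let Assumption 1 hold, and let $V^{(N)}$ be the value of the Galerkin problem, in which $f_d$ and $B_d$ are replaced by $P_Nf_d$ and $P_NB_d$. Then $V^{(N)}(t,P_Nx)\to V(t,x)$ for all $(t,x)\in[0,T]\times E$.

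*Proof.* For large $N$, the Galerkin problem satisfies Assumption 1 with the uniformly bounded maps $G_d(SP_NB_dG_d)^{-1}$. Given a process, approximate $Sy$ in $H^1$ by polygons that start at $SP_Nx$ and spend zero time on $\Gamma$. Track them as in the preceding proof. The additional error $C|Q_N(f_d(y)+B_du)|$ tends to zero in $L^2$. Thus $\limsup V^{(N)}(t,P_Nx)\le V(t,x)$.

Conversely, fix a certificate $\Phi$. For large $N$ we have $Q_N\nabla\Phi=Q_NS^*W_s$ on $X_N$. Along Galerkin processes, (7) therefore gives
$$\frac d{dr}\Phi+L\ge-C_\Phi\,\nu_N(1+|u|).$$
Nearly optimal controls are bounded in $L^2$, so $\liminf V^{(N)}(t,P_Nx)\ge\Phi(t,x)$. Theorem 2 iii) completes the proof. ∎

## 5. The junction condition

Let $m=1$, and let $\bar s=Sx$ be a threshold with lower mode $d_-$ and upper mode $d_+$. In the notation of Definition 2, put
$$H_\pm(\xi)=\mathcal H_{d_\pm}(t,x,\varphi_z+S^*\xi-\delta Ax).$$

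**Lemma 5.** For $m=1$, Definition 2 is unchanged if at each threshold we use only functions $\psi$ whose derivative has one-sided limits $\xi_\pm$ there, and replace (6) by
$$\max\Big\{\inf_{\xi\ge\xi_-}H_-(\xi),\ \inf_{\xi\le\xi_+}H_+(\xi)\Big\}\ge\varphi_t.\tag{20}$$

*Proof.* For such $\psi$, condition (6) reads $\max\{H_-(\xi_-),H_+(\xi_+)\}\ge\varphi_t$. Increasing the left slope or decreasing the right slope lowers $\psi$ and preserves the contact. This gives (20).

Conversely, for a general $\psi$ and $\eta>0$ put
$$\xi_-=\limsup_{s\uparrow\bar s}\psi'(s)+\eta,\qquad\xi_+=\liminf_{s\downarrow\bar s}\psi'(s)-\eta.$$
The piecewise affine function with these slopes and value $\psi(\bar s)$ lies below $\psi$ near $\bar s$. Glue it to $\psi$ with a cutoff and apply (20). Letting $\eta\downarrow0$ gives (6). ∎

Condition (20) has the form of the Imbert–Monneau condition with minimal flux limiter [15], [16]. In Example 1, under Assumption 1, the functions $H_\pm$ are parabolas. Write
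$$p_\pm=\varphi_z+\xi_\pm\sigma-\delta Ax,\qquad n_\pm=-SAx-\gamma^{-1}\langle\alpha_{d_\pm}^2\sigma,p_\pm\rangle.$$
Then (20) becomes
$$\max\Big\{H_-(\xi_-)-\frac{\gamma\max\{n_-,0\}^2}{2|\alpha_{d_-}\sigma|^2},\ \ H_+(\xi_+)-\frac{\gamma\min\{n_+,0\}^2}{2|\alpha_{d_+}\sigma|^2}\Big\}\ge\varphi_t.$$
The number $n_\pm$ is the sensor velocity under the pointwise optimal control of mode $d_\pm$. A correction appears when this velocity leaves the region of that mode. For $A=-\Delta$ on a smooth domain and $\sigma=1$, the term $-SAx$ is the boundary flux $\int_{\partial\Omega}\partial_\nu x$.

For two sensors, certificates that are smooth up to the boundary of each region are not enough.

**Example 2.** Let $Sx=(\langle x,\omega_1\rangle,\langle x,\omega_2\rangle)$, and let the regions be the four open quadrants. Take $U_{ad}=U=H$, $B_d=I$, $\ell_d=|x|^2$ and $f_d=S^*c_d$, where
$$c_d=(\operatorname{sgn}s_2,\operatorname{sgn}s_1)\quad\text{on }O_d.$$
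Assumption 1 holds.

Suppose that the function $W$ of a certificate is $C^1$ up to the boundary of each quadrant. Let $\xi_d$ be the limit of $W_s(t,s,0)$ as $s\to0$ in $O_d$. Tangential derivatives agree along each half axis, so $\sum_dc_d\cdot\xi_d=0$. Also $\sum_df_d=0$. Summing the four limits of (7) at $x=0$ gives $W_t(t,0,0)\ge0$. Every such certificate therefore has $\Phi(t,0)\le0$.

However, $V(t,0)>0$ for $t<T$. To see this, consider the Lipschitz function $\psi(s)=s_1s_2/|s|$. On $O_d$ it satisfies
$$\nabla\psi\cdot c_d=\frac{|s_1|+|s_2|}{|s|}\Big(1-\frac{|s_1s_2|}{|s|^2}\Big)\ge\frac12.$$
If the costs of processes from $(t,0)$ tended to zero, then $Sy\to0$ uniformly and $(Sy)'-c_d\to0$ in $L^2$. Integration would give $\psi(Sy(T))\ge(T-t)/2-o(1)$, a contradiction. So smooth and piecewise smooth certificates leave a gap, which the larger class of Definition 3 closes.

**Example 3.** Assumption 1 cannot be omitted from Theorem 2. Let $Sx=\langle x,\omega_1\rangle$, $\Gamma=\{0\}$, $B_d=0$ and $f_d=0$. Let the running cost be $1$ above the threshold and $0$ below it. Then $V=T-t$ for $Sx>0$ and $V=0$ for $Sx<0$, so $V$ is discontinuous.

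## 6. Conclusion

When every mode can impose any sensor velocity, problem (1) is described by a well-posed HJB equation and by a dual problem without gap. This holds for any finite number of sensors and for intersecting or singular switching surfaces of locally finite measure. For the averaged temperature example of [13], it gives a criterion for global optimality that needs no assumption on the switching behavior.

For actuators that do not satisfy Assumption 1, we have characterized the penalty limit $\underline V$, but we have not identified it with the unpenalized value. Convergence rates for certificates and comparison for discontinuous subsolutions are also left open.
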